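\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\def\bd{\mathbf{d}}
\def\bone{\mathbf{1}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\cN{\mathcal{N}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\R{\mathbb{R}}
\def\rms{\operatorname{rms}}

\title{\bf Networked Aggregative Games with Optimal Linear Convergence\\ on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

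\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the players of a strongly monotone aggregative game can reach its Nash equilibrium over a given communication network. For every strongly connected graph and every condition number $\kappa\ge2$, we define a time constant $\tau$ and design a distributed algorithm with fixed step-sizes whose error after $k$ rounds decays as $e^{-\Omega(k/\tau)}$. We prove that on the same graph no linear-span algorithm improves this exponent by more than an absolute constant factor. On undirected graphs $\tau=O(\kappa/\sqrt{1-\sigma})$ for every weight matrix with second singular value $\sigma$. The constant $\tau$ can be polynomially smaller than both this spectral bound and $\kappa$ times the diameter. The optimal algorithm may need long messages. A version that sends at most two action-sized vectors per edge and iteration is optimal on undirected planar graphs, and within a factor $O(\log n)$ of optimal on all graphs with $n$ players.
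\end{abstract}

\section{INTRODUCTION}

In an aggregative game, the players affect each other's costs only through the average of their actions. In a \emph{networked aggregative game} (NAG), nobody observes this average, and the players must find a Nash equilibrium (NE) by exchanging messages along the edges of a graph. We measure an algorithm by its \emph{time constant}, the number of communication rounds that it needs, in the long run, to reduce the error by the factor $e$.

Koshal, Nedi\'c and Shanbhag \cite{KNS} solved NAGs by average tracking and projected steps of diminishing size. Zhu, Zhang and You \cite{ZZY} proved linear convergence with fixed step-sizes for strongly monotone games on undirected graphs. Let $\kappa$ be the condition number of the game and $\sigma$ the second singular value of the weight matrix. The time constant certified by their main result \cite[Prop.~2]{ZZY} is at least of order
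\begin{equation}\label{eq:old}
\kappa^2\max\{1,\ \sigma\kappa/(1-\sigma)\}.
\end{equation}
Linear rates are also known in continuous time \cite{LYHP}, for proximal best responses \cite{BBG}, with several communication rounds per iteration \cite{HLH}, and for directed graphs with doubly stochastic weights \cite{CFFMN}.

Two stronger benchmarks come from variational inequalities. Collecting the average at one node and running an optimal centralized method \cite{KLL} gives the time constant $O(\kappa D)$, where $D$ is the diameter. For the related problem in which the operator is a sum of local operators, Kovalev et al.\ \cite{Kov} obtain $O(\kappa/\sqrt{1-\sigma})$ on undirected graphs. Following \cite{Sca}, they also exhibit, for each value of the spectral gap, a graph on which their bound is tight.

However, a bound that is tight on one graph can be far from tight on another. A few remote players suffice to make $D$ and $1/(1-\sigma)$ large, although they hardly move the average. To our knowledge, the best rate for NAGs on a \emph{given} graph has not been determined.

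In this work, we determine it up to an absolute constant factor in the exponent, for all strongly connected directed graphs. It is the quantity $\tau=\tau(\cG,\kappa)$ of Definition~\ref{def:tau}. For relative accuracy $\epsilon$,
\[
O\Big(\tau\ln\frac{\kappa}{\epsilon}+D\Big)\ \text{rounds suffice},
\qquad
\frac{\tau}{200}\ln\frac1{2\epsilon}-D\ \text{rounds are necessary}
\]
(Propositions~\ref{prop:rate} and~\ref{prop:lower}). As in \cite{Sca,Kov}, the lower bound concerns linear-span algorithms in unrestricted dimension. Up to constants, $\tau$ never exceeds either benchmark. On a family of trees it is $O(m)$, while both benchmarks are $\Omega(m^2)$ and \eqref{eq:old} is $\Omega(m^5)$.

The algorithm has three parts: (a) average tracking on a well-connected core, to which the other players are attached; (b) gradient corrections that are applied when they arrive, so that the delay of a remote player does not set the pace of the iterations; and (c) a convex combination of past actions that damps the effect of these delays.

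Section~II states the problem and defines $\tau$. Section~III contains the algorithm, its analysis and the lower bound. Section~IV compares $\tau$ with the earlier bounds and treats short messages. Section~V lists what remains open.

\textbf{Notations:} For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $\bone$ for the all-ones vector, $J=\frac1n\bone\bone^\top$, and $\rms(\bd)=\|\bd\|/\sqrt n$ for $\bd\in\R^n$. Given vectors $\x_1,\dots,\x_n$, their stack is $\x$, their mean is $\bar\x$, and $X$ is the matrix with rows $\x_i^\top$. The projection onto a closed convex set $\cX$ is $\Pi_{\cX}[\cdot]$. The constants hidden in $O,\Omega,\Theta$ are absolute.

\section{PRELIMINARIES}

We recall the game and its variational form, and then introduce the graph quantities that govern the rate.

\subsection{Networked Aggregative Games}

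Let $\cN=\{1,\dots,n\}$ with $n\ge2$. Player $i$ chooses $\x_i\in\cX_i\subset\R^p$ and pays $f_i(\x_i,\bar\x)$. A profile $\x^*\in\cX=\prod_i\cX_i$ is an NE if no player can lower its cost by changing only its own action.

The network is a directed graph $\cG$ on $\cN$. In one \emph{round}, every player may send one message along each outgoing edge. Let $d(j,i)$ be the length of a shortest path from $j$ to $i$, and let $D=\max_{i,j}d(j,i)$. For $S\subseteq\cN$, the distances $d(i,S)$ and $d(S,i)$ are minima over $S$, and $\bd_S\in\R^n$ is the vector of round-trip distances
\[
d_S(i)=d(i,S)+d(S,i).
\]
A matrix $P$ is \emph{$h$-local} if $P_{ij}=0$ whenever $d(j,i)>h$. The players can multiply by such a matrix in $h$ rounds.

\subsection{Variational Inequality Approach}

\begin{assum}\label{as:game}
Each $\cX_i$ is nonempty, compact and convex. The players know a closed convex set $\cZ\supseteq\{\bar\x:\x\in\cX\}$. Each $f_i$ is continuously differentiable near $\cX_i\times\cZ$, and $f_i(\x_i,\bar\x)$ is convex in $\x_i$ when the other actions are fixed.
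\end{assum}

Put $F_i(\x_i,\z)=\nabla_{\x_i}f_i(\x_i,\z)+\frac1n\nabla_\z f_i(\x_i,\z)$, and let the pseudo-gradient $\phi(\x)$ be the stack of the vectors $F_i(\x_i,\bar\x)$. By \cite{FP}, $\x^*\in\cX$ is an NE if and only if
\begin{equation}\label{eq:vi}
\langle\phi(\x^*),\x-\x^*\rangle\ge0\qquad\text{for all }\x\in\cX.
\end{equation}

\subsection{Some Assumptions and Lemmas}

\begin{assum}[Strong Monotonicity]
For some $\mu>0$ and all $\x,\x'\in\cX$, we have $\langle\phi(\x)-\phi(\x'),\x-\x'\rangle\ge\mu\|\x-\x'\|^2$.
\end{assum}

\begin{assum}[Lipschitz Continuity]\label{as:lip}
Each $F_i$ is $L$-Lipschitz on $\cX_i\times\cZ$.
\end{assum}

\begin{assum}[Communication Network]\label{as:graph}
The graph $\cG$ is strongly connected.
\end{assum}

The NE exists and is unique \cite[Thm.~2.3.3]{FP}. Enlarging $L$ if necessary, we take $\kappa=L/\mu\ge2$.

Assumptions~\ref{as:game}--\ref{as:lip} are those of \cite{ZZY}, except that we name the set $\cZ$, because an estimate of the average need not be a feasible average. One may take $\cZ=\{\bar\x:\x\in\cX\}$ if this set is known, or $\cZ=\R^p$ if the $F_i$ are globally Lipschitz in $\z$. For $\z\notin\cZ$ we read $F_i(\x_i,\z)$ as $F_i(\x_i,\Pi_\cZ[\z])$, which preserves the Lipschitz constant.

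\begin{defin}[Time Constant of a Graph]\label{def:tau}
The \emph{averaging radius} $r$ is the least integer $h\ge0$ for which some real $h$-local matrix $P$ satisfies $\|P-J\|\le1/20$. For $\bd\in\R^n$, let
\[
\|\bd\|_\kappa=\inf\Big\{c>0:\ \frac1n\sum_{i=1}^n\big(e^{|d_i|/c}-1\big)^2\le\frac1{\kappa^2}\Big\}.
\]
We define
\[
T=\max_{|S|\ge n/2}\|\bd_S\|_\kappa,\qquad \tau=\max\{\kappa r,\ T\}.
\]
\end{defin}

The radius $r$ is the time needed for one rough average, and $T$ weighs the distances of remote players against their number. The function $\|\cdot\|_\kappa$ is an Orlicz (Luxemburg) norm, and it is monotone on nonnegative vectors. We also use $s=\max_{|S|\ge n/2}\rms(\bd_S)$, whose square is a variant of the spread constant of \cite{ABS}.

\begin{lem}\label{lem:basic}
(a) For $\bd\ge0$, we have $\kappa\rms(\bd)\le\|\bd\|_\kappa\le\max\{2\kappa\rms(\bd),\max_id_i\}$.

(b) If $P$ is $h$-local and $d(j,i)>h$ for all $j\in S$ and $i\in S'$, then $\|P-J\|\ge\sqrt{|S||S'|}/n$.

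(c) We have $1\le r\le D$, $\ \kappa s\le T\le2\max\{\kappa s,D\}$, and $\tau\le4\kappa D$.
\end{lem}

\begin{proof}
For (a), use $e^a-1\ge a$ for $a\ge0$ and $e^a-1\le2a$ for $0\le a\le1$. In (b), all entries of the $S'\times S$ block of $J-P$ equal $1/n$. Taking $h=0$, $|S|=\lfloor n/2\rfloor$ and $S'=\cN\setminus S$ gives $r\ge1$. Since $J$ is $D$-local, $r\le D$. The rest of (c) follows from (a) and $d_S(i)\le2D$.
\end{proof}

In particular, $\tau=\Theta(\kappa(r+s))$ whenever $\kappa\ge D/s$.

\section{MAIN RESULTS}

We first construct an algorithm with time constant $O(\tau)$, and then show that this order is optimal.

\subsection{Algorithm Design}

Player $i$ sends its action to a host $c(i)$. The hosts track the average, and player $i$ receives estimates from a host $c'(i)$. The following definition lists what we need from this arrangement.

\begin{defin}[Averaging Scheme]
An \emph{averaging scheme} of radius $h$ consists of maps $c,c':\cN\to\cN$ and $n\times n$ matrices $A,A',Q,\Psi$ with the following properties. Column $i$ of $A$ vanishes outside row $c(i)$, row $i$ of $A'$ vanishes outside column $c'(i)$, the matrix $Q$ is $h$-local, and
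\begin{equation}\label{eq:scheme}
\Psi^2=Q\Psi=\Psi Q=\Psi,\quad A'\Psi A=J,\quad \|A\|,\|A'\|,\|I-\Psi\|\le2,\quad\|Q-\Psi\|\le\tfrac1{256}.
\end{equation}
Its \emph{delay vector} $\bd$ has the entries $d_i=d(i,c(i))+d(c'(i),i)$.
\end{defin}

\begin{lem}\label{lem:scheme}
There are a set $S$ with $|S|\ge n/2$ and an averaging scheme of radius $4r$ with $\bd\le\bd_S$. Moreover, $d(j,i)=O(r\ln n)$ for all $i,j\in S$.
\end{lem}

\begin{proof}
Take an $r$-local $P$ with $\|P-J\|\le1/20$. By the Bauer--Fike theorem and the continuity of eigenvalues along the segment from $J$ to $P$, exactly one eigenvalue $\lambda$ of $P$, counted with multiplicity, satisfies $|\lambda-1|\le1/20$. It is therefore real. Let $\psi$ and $\psi'$ be unit right and left eigenvectors for $\lambda$ with nonnegative sums.

From $\lambda(I-J)\psi=(I-J)(P-J)\psi$ we get $\|(I-J)\psi\|\le1/19$, and hence $\|\psi-\bone/\sqrt n\|\le1/18$. The same holds for $\psi'$. Thus $\gamma=\langle\psi,\psi'\rangle\in[161/162,1]$, and $\Psi=\psi\psi'^\top/\gamma$ satisfies
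\[
\|\Psi-J\|\le\tfrac19+\tfrac1{161},\qquad
\|P/\lambda-\Psi\|\le\tfrac2{19}+\tfrac19+\tfrac1{161}<\tfrac14 .
\]
Set $Q=(P/\lambda)^4$. Since $Q-\Psi=(P/\lambda-\Psi)^4$, all conditions that involve only $Q$ and $\Psi$ hold.

Call $j$ a \emph{core} player if $\psi_j,\psi'_j\ge3/(4\sqrt n)$. At most $2\cdot16n/18^2<n/10$ players lie outside the core. For core players put $c(j)=c'(j)=j$. Treat the other players $i$ one at a time. Let $c(i)$ minimize $d(i,j)$ over the core players $j$ that no earlier non-core player has chosen for $c$. Choose $c'(i)$ in the same way, minimizing $d(j,i)$. Let $S$ consist of the core players that are never chosen. Then $|S|\ge7n/10$. Every member of $S$ was available at every choice, so $\bd\le\bd_S$.

Put $A_{c(i),i}=\gamma/(\sqrt n\,\psi'_{c(i)})$ and $A'_{i,c'(i)}=1/(\sqrt n\,\psi_{c'(i)})$. Then $A'\Psi A=J$. These entries are at most $4/3$, and each of $c,c'$ takes every value at most twice. Hence $AA^\top$ and $A'^\top A'$ are diagonal with entries at most $32/9<4$.

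Finally, for core players $i,j$ and $256^m\ge2n$, we have $(Q^m)_{ij}\ge9/(16n)-256^{-m}>0$. This forces $d(j,i)\le4rm$.
\end{proof}

Now fix any averaging scheme. One iteration of the algorithm takes $q$ rounds, and the two trips of player $i$ take $a_i$ and $a_i'$ iterations, where
\[
q=\max\{1,\,h,\,\lceil\|\bd\|_\kappa/\kappa\rceil\},\qquad
a_i=\lceil d(i,c(i))/q\rceil,\qquad a_i'=\lceil d(c'(i),i)/q\rceil .
\]
Corrections of \emph{level} $l$ are applied after $2^l$ iterations. Let $l_i$ be the least $l\ge1$ with $2^{l-1}\ge a_i+a_i'$, and let $\pi_l$ be the fraction of players with $l_i=l$. The top level $\Lambda$ is the least integer with $\Lambda\ge\max_il_i$ and $256^{2^{\Lambda-1}}\ge9\kappa$. Put
\begin{gather*}
\rho=e^{1/(100\kappa)},\qquad H=2^\Lambda,\qquad b_l=\rho^{2^l}-1,\qquad \nu_l=4^{-l}\rho^{-2^l},\\
M=\lceil\log_{256}(54\kappa H^2\rho^H)\rceil,\qquad m_l=\min\{2^{l-1},M\}.
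\end{gather*}
The fixed weights and step-sizes are
\begin{equation}\label{eq:weights}
\beta_{i0}=6L,\qquad
\beta_{il}=L\Big(\nu_l+4\kappa\pi_lb_l+\frac{1_{\{l=l_i\}}}{4\kappa b_l}\Big)\ \ (1\le l\le\Lambda),\qquad
\alpha_i=\Big(\sum_{l=0}^\Lambda\beta_{il}\Big)^{-1}.
\end{equation}

\begin{algorithm}[ht]
\caption{Equilibrium seeking with delayed corrections}\label{algo}
\textbf{Initialization:} choose $\x_i^0\in\cX_i$ and set $V^0=AX^0$. For $t\le0$, set $\x_i^t=\z_i^{t,l}=\x_i^0$ and $\delta_i^{t,l}=0$.

\textbf{For $t=1,2,\dots$}, compute each of the following when its inputs have arrived:
\begin{subequations}
\begin{align}
\x_i^t&=\Pi_{\cX_i}\Big[\alpha_i\sum_{l=0}^\Lambda\beta_{il}\x_i^{t-2^l}-\alpha_i\Big(\g_i^{t,-1}+\sum_{l=0}^\Lambda\delta_i^{t-2^l,\,l}\Big)\Big],\label{eq:x}\\
V^t&=QV^{t-1}+A(X^t-X^{t-1}),\qquad Z^{t,l}=A'Q^{m_l}V^t\quad(1\le l\le\Lambda),\label{eq:v}\\
\g_i^{t,l}&=\begin{cases}
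F_i(\x_i^{t-1},\hat\z_i^t),&l=-1,\\
F_i(\x_i^{t},\hat\z_i^t),&0\le l<l_i,\\
F_i(\x_i^{t},\z_i^{t,l}),&l_i\le l\le\Lambda,
\end{cases}
\qquad\text{where }\hat\z_i^t=\z_i^{t-2^{l_i},\,l_i},\label{eq:g}\\
\delta_i^{t,l}&=\g_i^{t,l}-\g_i^{t,l-1}\quad(0\le l\le\Lambda).
\end{align}
\end{subequations}
\end{algorithm}

In Algorithm~\ref{algo}, the vectors $\g_i^{t,-1},\dots,\g_i^{t,\Lambda}$ are successive estimates of $F_i(\x_i^t,\bar\x^t)$. Player $i$ moves using the first of them and makes up each difference $\delta_i^{t,l}$ later.

The following schedule shows that the algorithm can be run on $\cG$. Let $a=\max_ia_i$. Player $i$ computes $\x_i^t$ after round $(t+a-a_i)q$, so its host has it after round $(t+a)q$. Since $q\ge h$, each row of $V^t$ is known to the corresponding player at that time, and each row of $Q^mV^t$ is known $mq$ rounds later. For $l\ge l_i$, the estimate $\z_i^{t,l}$ therefore reaches player $i$ by round
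\[
(t+a+m_l+a_i')q\le(t+2^l+a-a_i)q .
\]
The right side is the round at which it is first needed, for $\x_i^{t+2^l}$. The scheme and all parameters depend only on $\cG,\mu,L$ and are computed in advance. The matrix $P$ is found by semidefinite programming, and $T$ need not be computed.

\begin{rem}
The tracker in \eqref{eq:v} extends that of \cite{KNS,ZZY}. The level-$0$ correction is the optimistic, or forward-reflected, step \cite{MT,KLL}. Optimism under delays is studied in \cite{HIMM,FAA}. Telescoping over accuracies is borrowed from multilevel methods \cite{Giles}, and pulling the iterate towards older points appears in \cite{Lan,Kov}. Approximation of $J$ by local matrices, and the passage to a large expanding core, appear in coarse geometry \cite{KLVZ}. What we add is the combination \eqref{eq:x} with the weights \eqref{eq:weights}, which makes the rate depend on the norm $\|\bd\|_\kappa$ in place of $\kappa\max_id_i$.
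\end{rem}

\subsection{Convergence Analysis}

We begin with one lemma on the parameters and one on delayed differences.

\begin{lem}\label{lem:par}
(a) For every $i$, we have $\sum_{l=0}^\Lambda\beta_{il}b_l\le\mu$.

(b) We have $9\cdot256^{-m_l}\le\nu_l/6$ for $1\le l\le\Lambda$, and $9\cdot256^{-m_\Lambda}\le1/\kappa$.

(c) We have $H\le\max\{8+4\max_id_i/q,\ 4\log_{256}(9\kappa)\}$.
\end{lem}

\begin{proof}
Since $a_i+a_i'\le2+d_i/q$, the minimality of $l_i$ gives $2^{l_i}\le8+4d_i/q$. Part (c) then follows from the minimality of $\Lambda$. The function $e^x-1$ is convex and vanishes at $0$, so
\[
b_{l_i}\le0.08\,(e^{1/\kappa}-1)+0.04\,(e^{d_i/(\kappa q)}-1).
\]
As $\kappa q\ge\|\bd\|_\kappa$, taking root mean squares gives $(\sum_l\pi_lb_l^2)^{1/2}\le0.2/\kappa\le1/(4\kappa)$. Also $b_0\le2\ln\rho$ and $\nu_lb_l=4^{-l}(1-\rho^{-2^l})\le2^{-l}\ln\rho$. Therefore
\[
\sum_l\beta_{il}b_l\le13L\ln\rho+\mu/4+\mu/4\le\mu .
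\]
If $m_l=M$, part (b) follows from the definition of $M$. If $m_l=2^{l-1}$, use $(\rho^2/256)^{2^{l-1}}\le216^{-l}\le4^{-l}/54$ and, for the second claim, the definition of $\Lambda$.
\end{proof}

Fix a horizon $K\ge H$. For sequences of vectors, or of matrices with the Frobenius product, write
\[
\langle\y,\w\rangle_\rho=\sum_{t=1}^K\rho^t\langle\y^t,\w^t\rangle,\qquad
|\y|=\langle\y,\y\rangle_\rho^{1/2},\qquad
(\Delta_l\y)^t=\y^t-\y^{t-2^l}.
\]
If $\y^t=\y^0$ for $t\le0$, then the delayed sequence $\y-\Delta_l\y$ satisfies
\begin{equation}\label{eq:shift}
|\y-\Delta_l\y|^2\le\rho^{2^l}|\y|^2+\sum_{t=1}^{2^l}\rho^t\|\y^0\|^2,
\qquad\text{and}\qquad
\sum_{t=1}^{2^l}\rho^t=\frac{\rho b_l}{\rho-1}\le H\rho^H .
\end{equation}
Put $\bu_i^t=\x_i^t-\x_i^*$ and
\[
E_{il}=2\langle\bu_i,\Delta_l\bu_i\rangle_\rho+b_l\Big(|\bu_i|^2+\frac{\rho}{\rho-1}\|\bu_i^0\|^2\Big),\qquad E_l=\sum_iE_{il}.
\]

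\begin{lem}\label{lem:parts}
We have $|\Delta_l\x_i|^2\le E_{il}$. Moreover, $\langle\bu_i,\Delta_l\w\rangle_\rho\le\sqrt{E_{il}}\,|\w|$ for every sequence $\w$ that vanishes for $t\le0$.
\end{lem}

\begin{proof}
Drop the index $i$, and let $\tilde\bu=\bu-\Delta_l\bu$. The first claim follows from \eqref{eq:shift} and the identity $|\Delta_l\bu|^2=2\langle\bu,\Delta_l\bu\rangle_\rho-|\bu|^2+|\tilde\bu|^2$.

For the second claim, let $\check\bu^t=\rho^{2^l}\bu^{t+2^l}$ for $t\le K-2^l$ and $\check\bu^t=0$ otherwise. Shifting the summation index gives $\langle\bu,\Delta_l\w\rangle_\rho=\langle\bu-\check\bu,\w\rangle_\rho$, as well as
\[
|\check\bu|^2\le\rho^{2^l}|\bu|^2-\sum_{t=1}^{2^l}\rho^t\|\bu^t\|^2,\qquad
\langle\bu,\check\bu\rangle_\rho=\langle\bu,\tilde\bu\rangle_\rho-\sum_{t=1}^{2^l}\rho^t\langle\bu^t,\bu^0\rangle .
\]
Hence
\[
|\bu-\check\bu|^2\le2\langle\bu,\Delta_l\bu\rangle_\rho+b_l|\bu|^2+\sum_{t=1}^{2^l}\rho^t\big(2\langle\bu^t,\bu^0\rangle-\|\bu^t\|^2\big)\le E_{il},
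\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{prop}\label{prop:iter}
Let Assumptions~\ref{as:game}--\ref{as:graph} hold, and put $R=\|\x^0-\x^*\|+\|\x^0\|$. With any averaging scheme, Algorithm~\ref{algo} satisfies
\[
\|\x^t-\x^*\|^2\le32\,\kappa H^3\rho^{2H-t}R^2\qquad\text{for all }t\ge0 .
\]
\end{prop}

\begin{proof}
Let $\varepsilon_i^{t,l}=\z_i^{t,l}-\bar\x^t$ and $Y=\sqrt{E_0}+R$. We write $\varepsilon_i^l$ and $\delta_i^l$ for the sequences indexed by $t$, and $\varepsilon^l$ for the stack of the $\varepsilon_i^l$. We bound these sequences in terms of the $E_{il}$, and then absorb them in an energy inequality.

\textbf{Step 1: Bound the tracking errors.}
By \eqref{eq:scheme}, \eqref{eq:v} and induction, $\Psi V^t=\Psi AX^t$. The matrices $N^t=(I-\Psi)V^t$ therefore satisfy
\[
N^t=(Q-\Psi)N^{t-1}+(I-\Psi)A(X^t-X^{t-1}),\qquad
Z^{t,l}-JX^t=A'(Q-\Psi)^{m_l}N^t .
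\]
Since $\|N^0\|_F\le4R$, Lemma~\ref{lem:parts} gives $|N|\le\frac{\sqrt\rho}{256}(|N|+4R)+4\sqrt{E_0}$. Hence $|N|\le4.5\,Y$ and $|\varepsilon^l|\le9\cdot256^{-m_l}Y$. By Lemma~\ref{lem:par}(b),
\begin{equation}\label{eq:track}
|\varepsilon^l|\le\nu_lY/6\quad(1\le l\le\Lambda),\qquad|\varepsilon^\Lambda|\le Y/\kappa .
\end{equation}

\textbf{Step 2: Bound the corrections.}
By \eqref{eq:g}, $|\delta_i^0|\le L|\Delta_0\x_i|\le L\sqrt{E_{i0}}$. For $l\ge1$, the two gradients in $\delta_i^{t,l}$ have the same first argument. Their second arguments differ by
\[
0\ \ (l<l_i),\qquad
(\Delta_l\bar\x)^t+\varepsilon_i^{t,l}-\varepsilon_i^{t-2^l,l}\ \ (l=l_i),\qquad
\varepsilon_i^{t,l}-\varepsilon_i^{t,l-1}\ \ (l>l_i).
\]
Since $|\Delta_l\bar\x|^2\le E_l/n$, it follows that
\[
|\delta_i^l|\le L\,1_{\{l=l_i\}}\sqrt{E_l/n}+L\eta_{il},\qquad
\eta_{il}=|\varepsilon_i^l|+|\varepsilon_i^l-\Delta_l\varepsilon_i^l|+|\varepsilon_i^{l-1}|,
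\]
where the last term is omitted for $l=1$. For $t\le0$ we have $\|\varepsilon^{t,l}\|=\|(I-J)X^0\|_F\le R$. Thus \eqref{eq:shift} and \eqref{eq:track} give
\[
\Big(\sum_i\eta_{il}^2\Big)^{1/2}
\le\frac Y6\big(\nu_l+\rho^{2^{l-1}}\nu_l+\nu_{l-1}\big)+\sqrt{H\rho^H}\,R
\le2^{-l}\sqrt{\nu_l}\,Y+\sqrt{H\rho^H}\,R .
\]
Young's inequality yields
\begin{align*}
\sum_i\sqrt{E_{il}}\,\eta_{il}&\le\frac{\nu_l}2E_l+4^{-l}Y^2+\frac{H\rho^H}{\nu_l}R^2,\\
\sum_{i:\,l_i=l}\sqrt{E_{il}}\sqrt{E_l/n}&\le\sum_{i:\,l_i=l}\frac{E_{il}}{8\kappa b_l}+2\kappa\pi_lb_lE_l .
\end{align*}
We sum over $l$, using \eqref{eq:weights} and $\sum_{l=1}^\Lambda1/\nu_l\le\frac43H^2\rho^H$, to obtain
\begin{equation}\label{eq:corr}
\sum_i\sum_{l=0}^\Lambda\sqrt{E_{il}}\,|\delta_i^l|
\le LE_0+\frac12\sum_i\sum_{l=1}^\Lambda\beta_{il}E_{il}+\frac L3Y^2+\frac43LH^3\rho^{2H}R^2 .
\end{equation}

\textbf{Step 3: Derive an energy inequality.}
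By telescoping,
\[
\g_i^{t,-1}+\sum_l\delta_i^{t-2^l,l}=\g_i^{t,\Lambda}-\sum_l(\Delta_l\delta_i^l)^t .
\]
The optimality condition of the projection in \eqref{eq:x}, tested at $\x_i^*$, therefore reads
\[
\Big\langle\bu_i^t,\ \sum_l\beta_{il}(\Delta_l\bu_i)^t+\g_i^{t,\Lambda}-\sum_l(\Delta_l\delta_i^l)^t\Big\rangle\le0 .
\]
Strong monotonicity and \eqref{eq:vi} give $\langle\bu^t,\phi(\x^t)\rangle\ge\mu\|\bu^t\|^2$. Also $\|\g^{t,\Lambda}-\phi(\x^t)\|\le L\|\varepsilon^{t,\Lambda}\|$. We multiply by $\rho^t$, sum over $i$ and $t$, and apply Lemma~\ref{lem:parts}:
\[
\sum_{i,l}\beta_{il}\langle\bu_i,\Delta_l\bu_i\rangle_\rho+\mu|\bu|^2
\le\sum_{i,l}\sqrt{E_{il}}\,|\delta_i^l|+L|\bu||\varepsilon^\Lambda| .
\]
By Lemma~\ref{lem:par}(a) and $\rho/(\rho-1)\le101\kappa$, the left side is at least
\[
\frac12\sum_{i,l}\beta_{il}E_{il}+\frac\mu2|\bu|^2-\frac{101}2LR^2 .
\]
On the right side we use \eqref{eq:corr} and $L|\bu||\varepsilon^\Lambda|\le\mu|\bu|Y\le\frac\mu4|\bu|^2+\frac L2Y^2$. Since $LE_0+LY^2\le3LE_0+2LR^2$ and $\beta_{i0}/2=3L$, all terms in $E_{il}$ cancel. As $H\ge2$, what remains is
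\[
\frac\mu4|\bu|^2\le\Big(\frac{105}2+\frac43H^3\rho^{2H}\Big)LR^2\le8LH^3\rho^{2H}R^2 .
\]
The horizon $K\ge H$ was arbitrary, and $\rho^t\|\bu^t\|^2\le|\bu|^2$ for $1\le t\le K$. The case $t=0$ is immediate.
\end{proof}

We now express the rate in communication rounds. After $k$ rounds every player has computed iterate $t=\max\{0,\lfloor k/q\rfloor-a\}$. We call this iterate $\x(k)$.

\begin{prop}\label{prop:rate}
Under Assumptions~\ref{as:game}--\ref{as:graph}, there is an absolute constant $C$ such that, with any averaging scheme,
\begin{equation}\label{eq:general}
\|\x(k)-\x^*\|\le C\kappa^2R\,\exp\Big(-\frac{k-16\max_id_i}{200\,\kappa q}\Big).
\end{equation}
With the scheme of Lemma~\ref{lem:scheme}, for all $k\ge32D$,
\[
\|\x(k)-\x^*\|\le C\kappa^2R\,\exp\Big(-\frac{k-32D}{800\,\tau}\Big).
\]
\end{prop}

\begin{proof}
Since $a\le H/2$ and $H\ge2$, we have $t\ge k/q-H$. Also $H^3\le6(100\kappa)^3\rho^H$. Proposition~\ref{prop:iter} thus bounds the squared error by $O(\kappa^4)\rho^{4H-k/q}R^2$. By Lemma~\ref{lem:par}(c), $\rho^{4H}=O(\rho^{16\max_id_i/q})$, which proves \eqref{eq:general}. For the scheme of Lemma~\ref{lem:scheme} we have $\|\bd\|_\kappa\le T$, so $\kappa q\le\max\{4\kappa r,T+\kappa\}\le4\tau$. Finally, $d_i\le2D$.
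\end{proof}

\begin{rem}\label{rem:cost}
The definition of the norm gives $\max_id_i\le\|\bd\|_\kappa\ln(1+\sqrt n)$. Hence $H=O(\kappa\ln n)$ and $M=O(\ln(n\kappa))$, and error $\epsilon R$ is reached in $O(\kappa\ln(n\kappa/\epsilon))$ iterations. The $m_l$ take $O(\ln(2M))$ distinct values, so one iteration costs each player $O(\ln(2M))$ evaluations of $F_i$ and one projection onto $\cX_i$. The same bound on the entries of $\bd_S$, together with Lemma~\ref{lem:scheme}, shows that $D=O(\tau\ln n)$.
\end{rem}

\subsection{Lower Bound}

We use the linear-span model of \cite{Sca,Kov}, with the oracles $F_i$ and $\Pi_{\cX_i}$. Message size and local computation are unlimited. In the games below, $0\in\cX_i$ and $\cZ=\R^p$.

\begin{defin}[Span Algorithm]
Let $\cM_i^{-1}=\{0\}$. For $k\ge0$, let $\cM_i^k$ be the smallest subspace of $\R^p$ that contains $\cM_j^{k-1}$ whenever $d(j,i)\le1$, and that contains $\Pi_{\cX_i}[\y]$ and $F_i(\Pi_{\cX_i}[\y],\z)$ whenever it contains $\y$ and $\z$. In a \emph{span algorithm}, the output $\x_i(k)$ of player $i$ after $k$ rounds lies in $\cM_i^k$.
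\end{defin}

When started at $0$, both Algorithm~\ref{algo} and the algorithm of \cite{ZZY} are span algorithms, and $R=\|\x^*\|$.

Our hard games are chains in the sense of \cite{Nes,ZHZ}. Each coordinate carries a label, which is a lower bound on the round at which it can be discovered. The task is to fit such a chain to an arbitrary graph, with all coupling passing through the plain average.

\begin{lem}\label{lem:chain}
Let $B$ be a skew-adjoint operator on a real Hilbert space $\cH$, with $\|B\|\le L/2$. For each player $i$, let $(\e_{i,m})_{m\ge0}$ be an orthonormal sequence with real labels $t_i(m)$, and let $\Pi_i$ be the projector onto its closed span. Let $\y\ne0$ satisfy $\Pi_i\y_i=\y_i$ for all $i$. Suppose that:
\begin{itemize}
\item[(i)] $\Pi_iB\Pi_i=0$ for all $i$;
\item[(ii)] if $\langle\e_{i,m},\e_{j,m'}\rangle\neq0$ or $\langle\e_{i,m},B\e_{j,m'}\rangle\ne0$, then $t_i(m)\le t_j(m')+d(j,i)$;
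\item[(iii)] $\bb_i=\mu\y_i+\Pi_iB\bar\y$ is a finite combination of vectors $\e_{i,m}$ with $t_i(m)\le0$.
\end{itemize}
Let $k\ge0$ and $\vartheta>0$ satisfy $\sum_i\sum_{m:\,t_i(m)>k}\langle\y_i,\e_{i,m}\rangle^2\ge\vartheta^2\|\y\|^2$. Then there is a finite-dimensional game satisfying Assumptions~\ref{as:game}--\ref{as:lip}, with $\x^*\ne0$, on which every span algorithm has $\|\x(k)-\x^*\|\ge\frac\vartheta2\|\x^*\|$.
\end{lem}

\begin{proof}
Keep only the indices $m\le N$, with $N$ large enough to retain every $\bb_i$. Identify the span of all retained vectors with $\R^p$. Let $\Pi_i^N$ project onto the span $\cH_i$ of the retained vectors of player $i$, and put
\[
f_i(\x_i,\z)=\frac\mu2\|\x_i\|^2+\big\langle\x_i,\ \Pi_i^NB(\z-\x_i/n)-\bb_i\big\rangle .
\]
This cost is convex in the player's own action, because $\bar\x-\x_i/n$ does not depend on $\x_i$. By (i), on $\cH_i\times\R^p$ we have
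\[
F_i(\x_i,\z)=\mu\x_i+\Pi_i^NB\z-\bb_i,
\]
which is $L$-Lipschitz since $\mu\le L/2$. The affine map $\phi$ sends $\prod_i\cH_i$ into itself. It is $\mu$-strongly monotone there, because $\sum_i\langle\x_i,B\bar\x\rangle=n\langle\bar\x,B\bar\x\rangle=0$. Let $\x^*$ be its zero, and let $\cX_i$ be a closed ball in $\cH_i$ that is centered at $0$ and contains $\x_i^*$. Then $\x^*$ is the NE.

For $\y_i^N=\Pi_i^N\y_i$, block $i$ of $\phi(\y^N)$ is $\Pi_i^NB(\bar\y^N-\bar\y)$. Hence $\|\x^*-\y^N\|\le\kappa\|\y^N-\y\|$, and $\x^*\to\y$ as $N\to\infty$.

Let $\mathcal V_i^k$ be the span of the retained $\e_{j,m}$ with $t_j(m)+d(j,i)\le k$. It contains $\bb_i$, and it contains $\mathcal V_j^{k-1}$ whenever $d(j,i)\le1$. By (ii), for $\w\in\mathcal V_i^k$ the vectors $\Pi_i^N\w$ and $\Pi_i^NB\w$ are combinations of the $\e_{i,m}$ with $t_i(m)\le k$. Moreover, $\Pi_{\cX_i}[\w]$ is a multiple of $\Pi_i^N\w$. By induction on $k$, $\cM_i^k\subseteq\mathcal V_i^k$.

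So $\x_i(k)$ is orthogonal to every $\e_{i,m}$ with $t_i(m)>k$, and $\|\x(k)-\x^*\|\ge\vartheta\|\y\|-\|\x^*-\y\|$. It remains to take $N$ large.
\end{proof}

\begin{prop}\label{prop:lower}
For every strongly connected graph $\cG$, all $L\ge2\mu>0$ and every $k\ge0$, there is a quadratic game satisfying Assumptions~\ref{as:game}--\ref{as:lip}, with $\x^*\ne0$, on which every span algorithm has
\[
\|\x(k)-\x^*\|\ge\frac12\exp\Big(-\frac{200(k+D)}{\tau}\Big)\|\x^*\| .
\]
\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:chain} once for each term of $\tau$. Let $(\e_m)_{m\ge0}$ be the standard basis of $\ell^2$, and let $U$ be the shift $(U\xi)_m=\xi_{m+1}$.

\textbf{Step 1: The term $\kappa r$.}
In the spectral norm, $J$ has distance more than $1/20$ from the space of $(r-1)$-local matrices. By duality, there is a matrix $\Gamma$ of nuclear norm $1$ such that $\Gamma_{ij}=0$ whenever $d(j,i)<r$, and $\frac1n\sum_{i,j}\Gamma_{ij}>1/20$. Its singular value decomposition gives
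\[
\Gamma_{ij}=\theta_i\theta_j'\langle\w_i,\w_j'\rangle,\qquad\|\theta\|=\|\theta'\|=1,
\]
with unit vectors $\w_i,\w'_j$ in a Euclidean space $\mathcal W$. Whenever $\theta_i$ or $\theta_j'$ is zero, we choose the corresponding unit vector in a new orthogonal direction. Then the matrix $G_{ij}=\langle\w_i,\w_j'\rangle/n$ vanishes whenever $d(j,i)<r$, and $\theta^\top G\theta'>1/20$. So $G$ has a singular value $\varsigma>1/20$, with unit vectors $v,v'$ such that $Gv'=\varsigma v$ and $G^\top v=\varsigma v'$.

Take $\cH=\mathcal W\otimes\ell^2$, $B=\frac L4I\otimes(U-U^\top)$, and
\[
\e_{i,m}=\begin{cases}\w_i\otimes\e_m,&m\text{ even},\\ \w_i'\otimes\e_m,&m\text{ odd},\end{cases}
\qquad t_i(m)=r\lfloor m/2\rfloor .
\]
Condition (i) holds because $G_{ii}=0$. In (ii), a nonzero inner product with $t_i(m)>t_j(m')$ requires that $m$ is even, $m'=m-1$ and $G_{ij}\ne0$. Then $d(j,i)\ge r$, as needed.

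Define $\omega>0$ by $\sinh\omega=2/(\kappa\varsigma)$, so that $\omega\le40/\kappa$, and put
\[
\y_i=\sum_{m\text{ even}}e^{-\omega m}v_i\,\e_{i,m}+\sum_{m\text{ odd}}e^{-\omega m}v_i'\,\e_{i,m}.
\]
For $m\ge1$,
\[
\langle\e_{i,m},B\bar\y\rangle=\frac{L\varsigma}4(e^{-\omega}-e^{\omega})\langle\e_{i,m},\y_i\rangle=-\mu\langle\e_{i,m},\y_i\rangle,
\]
which gives (iii). The labels exceed $k$ for $m\ge2(\lfloor k/r\rfloor+1)$. Since $r\le D$, the lemma applies with $\vartheta=\exp(-80(k+D)/(\kappa r))$.

\textbf{Step 2: The term $T$.}
Let $S$ attain the maximum that defines $T$. Since $T>0$, we have $S\ne\cN$. Split the other players into the groups
\[
\cN_l=\{i:\ 2^{l+1}\le d_S(i)<2^{l+2}\},\qquad l\ge0 .
\]
Put $\lambda_l=|\cN_l|/n$ and $\lambda_*=|S|/n\ge1/2$. Below, sums over $l$ run over the nonempty groups. To couple all groups to $S$ at once without increasing $\|B\|$, we use the Haar filters
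\[
C_l=\chi_l(U),\qquad\chi_l(x)=\frac{1-x^{2^l}}2\prod_{j=0}^{l-1}\frac{1+x^{2^j}}2,\qquad\deg\chi_l=2^{l+1}-1 .
\]
The parallelogram law gives $\|\frac12(I-U^{2^j})\xi\|^2+\|\frac12(I+U^{2^j})\xi\|^2\le\|\xi\|^2$ for all $\xi$. Applying it successively for $j=0,1,\dots$ yields $\sum_l\|C_l\xi\|^2\le\|\xi\|^2$.

Let $\cH$ be the direct sum of one copy of $\ell^2$ for $S$ and one for each group. The operator
\[
B\big(\xi,(\zeta_l)_l\big)=\frac L2\Big(-\sum_lC_l^\top\zeta_l,\ (C_l\xi)_l\Big)
\]
is skew-adjoint, and $\|B\|\le L/2$. Let $\e_{i,m}$ be $\e_m$ in the copy to which player $i$ belongs, so that (i) holds. Use the labels
\[
t_i(m)=\tfrac12\big(m+d(S,i)-d(i,S)\big)-D .
\]
The triangle inequality gives $t_i(m)-t_j(m)\le d(j,i)$, which is the first case of (ii). The operator $B$ couples $\e_{i,m}$ and $\e_{j,m'}$ only if one of the players, say $j$, lies in $S$, the other lies in some $\cN_l$, and $|m-m'|<2^{l+1}\le d_S(i)$. In that case
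\[
t_i(m)-t_j(m')\le d(S,i)\le d(j,i),\qquad t_j(m')-t_i(m)\le d(i,S)\le d(i,j),
\]
so (ii) holds.

Let $\xi=(e^{-\omega m})_{m\ge0}$, with $\omega>0$ to be chosen. In the respective copies, put $\y_i=\xi$ for $i\in S$ and
\[
\y_i=-\tfrac12\kappa\lambda_*C_l\xi=-\tfrac12\kappa\lambda_*\chi_l(e^{-\omega})\,\xi\qquad\text{for }i\in\cN_l .
\]
Then $\bb_i=0$ for $i\notin S$, and $\bb_i=\mu\big(\xi+\frac14\kappa^2\lambda_*\sum_l\lambda_lC_l^\top C_l\xi\big)$ for $i\in S$. All degrees are below $2D$. So for $m\ge2D$ we have $(C_l^\top C_l\xi)_m=-\Phi_l(\omega)\xi_m$, where
\[
\Phi_l(\omega)=-\chi_l(e^{\omega})\chi_l(e^{-\omega})=\sinh^2(2^{l-1}\omega)\prod_{j=0}^{l-1}\cosh^2(2^{j-1}\omega).
\]
Each $\Phi_l$ increases from $0$ to $\infty$. Choose $\omega$ with $\kappa^2\lambda_*\sum_l\lambda_l\Phi_l(\omega)=4$. Then (iii) holds.

It remains to bound $\omega$. We have $2^{l-1}>d_S(i)/8$ for $i\in\cN_l$, and $e^x-1\le2\sinh x$ for $x\ge0$. Hence
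\[
\frac1n\sum_i\big(e^{\omega d_S(i)/8}-1\big)^2\le4\sum_l\lambda_l\Phi_l(\omega)\le\frac{32}{\kappa^2}.
\]
By convexity, dividing the exponents by $6$ divides the left side by at least $36$. Thus $T\le48/\omega$. Every $\y_i$ is a multiple of $\xi$, and all labels exceed $k$ for $m\ge4(k+D)$. So the lemma applies with $\vartheta=\exp(-192(k+D)/T)$.

We use the game of Step 1 if $\kappa r\ge T$, and that of Step 2 otherwise.
\end{proof}

\begin{rem}
By Remark~\ref{rem:cost}, $D=O(\tau\ln n)$. Propositions~\ref{prop:rate} and~\ref{prop:lower} therefore show that, on every strongly connected graph, the round complexity of span algorithms is $\Theta(\tau\ln(1/\epsilon))$ for all $\epsilon\le(n\kappa)^{-C'}$, where $C'$ is an absolute constant.
\end{rem}

\section{COMPARISONS AND EXAMPLES}

We first return to the setting of \cite{ZZY}. Let $\cG$ be undirected, and let $W$ be a doubly stochastic $1$-local matrix with $\sigma=\|W-J\|\in(0,1)$. The contraction factor stated in \cite[Prop.~2]{ZZY} is at least $1-\alpha\beta\mu/2$, and the step-sizes allowed there satisfy $\alpha\le\mu/(4L^2)$ and $\beta\le\min\{1,(1-\sigma)/(\sigma\kappa)\}$. This gives \eqref{eq:old}. The next proof uses the Chebyshev polynomial argument of \cite{CGY}.

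\begin{prop}
For every such $W$, we have $\tau\le20\kappa/\sqrt{1-\sigma}$.
\end{prop}

\begin{proof}
Put $g=\sqrt{1-\sigma}$, and let $\mathsf T_h$ be the Chebyshev polynomial of degree $h$. The matrix
\[
P_h=\mathsf T_h\big((W+W^\top)/(2\sigma)\big)\big/\mathsf T_h(1/\sigma)
\]
is $h$-local. Since $\operatorname{arcosh}(1/\sigma)=\operatorname{artanh}\sqrt{1-\sigma^2}\ge g$, it satisfies $\|P_h-J\|\le2e^{-gh}$. Hence $r\le5/g$.

Let $|S|\ge n/2$. By Lemma~\ref{lem:basic}(b), the fraction of players with $d(S,i)>h$ is at most $8e^{-2gh}$. Therefore
\[
\frac1n\sum_i\big(e^{gd(S,i)/2}-1\big)^2\le\frac1n\sum_i\big(e^{gd(S,i)}-1\big)\le\sum_{h\ge0}8e^{-2gh}e^{gh}(e^g-1)=8e^g<25 .
\]
Divide the exponents by $5\kappa$, and use convexity and $d_S(i)=2d(S,i)$. This gives $\|\bd_S\|_\kappa\le20\kappa/g$.
\end{proof}

\textbf{A polynomial separation.}
Let $m\ge20$ and $n=m^3$. Take a star on $n-m$ vertices, and attach a path of $m$ further vertices to its center. Then $D=m+1$.

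The matrix that averages over the star and is zero elsewhere is $2$-local, and its distance from $J$ is $\sqrt{m/n}=1/m$. So $r\le2$. Every $S$ with $|S|\ge n/2$ meets the star, so $s^2\le16+4m(m+1)^2/n\le25$. Lemma~\ref{lem:basic}(c) gives
\[
\tau\le\max\{10\kappa,\ 2m+2\}.
\]
Now let $v\in\R^n$ vanish on the star and equal $1,\dots,m$ along the path. Every admissible $W$ has $v^\top(I-W)v\le m$, while $\|(I-J)v\|^2\ge(1-m/n)\|v\|^2\ge m^3/4$. Hence $1-\sigma\le4/m^2$ for every choice of weights. Table~\ref{tb} shows the resulting time constants for $\kappa=m$.

\begin{table}[ht]
\centering
\caption{Time constants on the star with a path, for $\kappa=m$.}\label{tb}
\begin{tabular}{|c|c|c|c|}
\hline
Bound \eqref{eq:old} of \cite{ZZY}&$\kappa/\sqrt{1-\sigma}$&$\kappa D$&$\tau$\\
\hline
$\Omega(m^5)$&$\Omega(m^2)$&$\Theta(m^2)$&$\Theta(m)$\\
\hline
\end{tabular}
\end{table}

\textbf{Short messages.}
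The scheme of Lemma~\ref{lem:scheme} may send many vectors along one edge. Two other schemes avoid this.

The \emph{gossip scheme} takes $A=A'=I$, $\Psi=J$ and $Q=P_h$ with $h=\lceil\ln(512)/g\rceil$. It needs no knowledge of the graph beyond the local weights and $\sigma$. Here $\bd=0$, and each message holds at most $M=O(\ln\kappa)$ vectors of $\R^p$. By \eqref{eq:general}, it needs $O(\kappa(1-\sigma)^{-1/2}\ln(\kappa/\epsilon))$ rounds.

The \emph{tree scheme} with root $o$ takes $c\equiv c'\equiv o$, $Q=\Psi=\e_o\e_o^\top$ and $A=A'^\top=\e_o\bone^\top/\sqrt n$, where $\e_o\in\R^n$ is the coordinate vector of $o$. Then $\z_i^{t,l}=\bar\x^t$ for $t\ge1$, so an iteration needs three evaluations of $F_i$. The average is relayed along shortest-path trees, an idea used for decentralized learning in \cite{Vog}. After round $(t+a)q-d(i,o)$, player $i$ passes the sum of the actions $\x_j^t$ in its subtree towards $o$, and the root then broadcasts $\bar\x^t$. Each directed edge carries at most two vectors per iteration.

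\begin{prop}
With a suitable root, the tree scheme has time constant $O(\tau\ln n)$ on every strongly connected graph, and $O(\tau)$ on every connected undirected planar graph.
\end{prop}

\begin{proof}
By \eqref{eq:general}, the time constant is $O(\kappa+\|\bd_{\{o\}}\|_\kappa)$. Suppose that $|S|\ge n/2$ and that $d(j,o),d(o,j)\le\varrho$ for all $j\in S$. Then $\bd_{\{o\}}\le\bd_S+2\varrho\bone$, so $\|\bd_{\{o\}}\|_\kappa\le T+4\kappa\varrho$. Lemma~\ref{lem:scheme} provides $S$ and $o\in S$ with $\varrho=O(r\ln n)$, which proves the first claim.

For planar graphs, Rabinovich \cite{Rab} proved that there is $v\in\R^n$ with $|v_i-v_j|\le d(i,j)$ for all $i,j$ and $\sum_{i,j}d(i,j)=O(\sum_{i,j}|v_i-v_j|)$. Let $v_0$ be a median of $v$, and put $S_-=\{i:v_i\le v_0\}$ and $S_+=\{i:v_i\ge v_0\}$. Then $|v_i-v_0|\le d(i,S_-)+d(i,S_+)$, so the mean distance in $\cG$ is $O(s)$. By averaging and Markov's inequality, some ball of radius $\varrho=O(s)$ contains half of the players. Since $\kappa s\le T$, the second claim follows.
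\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

We have shown that $\tau=\max\{\kappa r,T\}$ is, up to absolute constants, the optimal time constant of span algorithms for strongly monotone NAGs on every strongly connected graph. It is attained by a projected method with fixed step-sizes. The numerical constants were not optimized, and the method has not been tested experimentally.

Three questions remain open. The first is whether short messages always suffice, that is, whether the factor $\ln n$ can be removed on general graphs. The second is whether the lower bound, whose games have a dimension growing with $k$, extends beyond span algorithms. The third is whether the optimal rate can be reached without computing the scheme from the graph in advance.

\begin{thebibliography}{99}
\small
\bibitem{KNS} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Operations Research}, vol. 64, no. 3, pp. 680--704, 2016.
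\bibitem{ZZY} R. Zhu, J. Zhang, and K. You, ``Networked aggregative games with linear convergence,'' arXiv:2105.05465, 2021.
\bibitem{LYHP} S. Liang, P. Yi, Y. Hong, and K. Peng, ``Exponentially convergent distributed Nash equilibrium seeking for constrained aggregative games,'' arXiv:1911.06458.
\bibitem{BBG} M. Bianchi, G. Belgioioso, and S. Grammatico, ``Fast generalized Nash equilibrium seeking under partial-decision information,'' \emph{Automatica}, 2022. arXiv:2003.09335.
\bibitem{HLH} S. Huang, J. Lei, and Y. Hong, ``A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games,'' \emph{IEEE Transactions on Automatic Control}, 2023.
\bibitem{CFFMN} G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, ``Tracking-based distributed equilibrium seeking for aggregative games,'' \emph{IEEE Transactions on Automatic Control}, pp. 6026--6041, 2024.
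\bibitem{KLL} G. Kotsalis, G. Lan, and T. Li, ``Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation,'' \emph{SIAM Journal on Optimization}, 2022.
\bibitem{Kov} D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richt\'arik, and A. Gasnikov, ``Optimal algorithms for decentralized stochastic variational inequalities,'' in \emph{NeurIPS}, 2022. arXiv:2202.02771.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{ABS} N. Alon, R. Boppana, and J. Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geometric and Functional Analysis}, 1998.
\bibitem{MT} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM Journal on Optimization}, 2020.
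\bibitem{HIMM} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism,'' arXiv:2012.11579.
\bibitem{FAA} Y. Fujimoto, K. Abe, and K. Ariu, ``Linear convergence in games with delayed feedback via extra prediction,'' arXiv:2602.17486, 2026.
\bibitem{Giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Operations Research}, 2008.
\bibitem{Lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Mathematical Programming}, 2016.
\bibitem{KLVZ} A. Khukhro, K. Li, F. Vigolo, and J. Zhang, ``On the structure of asymptotic expanders,'' arXiv:1910.13320.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ZHZ} J. Zhang, M. Hong, and S. Zhang, ``On lower iteration complexity bounds for the convex concave saddle point problems,'' \emph{Mathematical Programming}, 2022.
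\bibitem{CGY} F. R. K. Chung, A. Grigor'yan, and S.-T. Yau, ``Upper bounds for eigenvalues of the discrete and continuous Laplace operators,'' \emph{Advances in Mathematics}, 1996.
\bibitem{Vog} T. Vogels, L. He, A. Koloskova, S. P. Karimireddy, T. Lin, S. U. Stich, and M. Jaggi, ``RelaySum for decentralized deep learning on heterogeneous data,'' in \emph{NeurIPS}, 2021.
\bibitem{Rab} Y. Rabinovich, ``On average distortion of embedding metrics into the line,'' \emph{Discrete \& Computational Geometry}, 2008.
\end{thebibliography}

\end{document}
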